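# Over-Collapse in Neural Multivariate Regression with Bootstrapped Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural Regression Collapse (NRC) describes the last layer of a network trained with weight decay on $n$-dimensional targets: (NRC1) the features lie in an $n$-dimensional subspace; (NRC2) they lie in the row space of the last-layer weights; (NRC3) the Gram matrix of those weights is determined by the target covariance. The existing theory assumes fixed targets. We ask what happens when the targets are bootstrapped from the model's own predictions, as in temporal-difference learning. In the Unconstrained Feature Model (UFM) with on-policy data, unnormalized NRC1 and NRC2 always hold. Our main result is that NRC3 can fail because the features collapse too far. For every odd $n\ge3$, we construct a Markov reward process whose true values have covariance arbitrarily close to the identity and on which training drives the features onto a single line. This occurs at every width, from small random initialization, with arbitrarily weak weight decay. The predictions then oscillate forever, arbitrarily far from the true values. On the same process, freezing the targets between fits recovers all $n$ feature directions. For $n=3$, the phenomenon holds on an open set of processes.

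## 1 Introduction

Andriopoulos et al. [1] observed that neural collapse [2] has a counterpart in regression. They explained it with the UFM, in which the last-layer features are free variables. When the regularization is positive and small, every global minimum uses exactly $n$ feature directions, with weights governed by the square root of the target covariance.

One of the applications that motivates [1] is value prediction in reinforcement learning, with either Monte Carlo or bootstrapped targets. Monte Carlo targets are fixed, so the theory applies to them. Bootstrapped targets move with the model, and training on them generally minimizes no loss function. A description of global minima therefore does not tell us which geometry appears.

This paper asks whether bootstrapped regression collapses to the same geometry as ordinary regression. We consider a favorable setting: the data are on-policy, the updates have no sampling noise, and the features are unconstrained and arbitrarily wide. There is then a unique prediction that is optimal for its own targets, and it satisfies NRC1–NRC3 when the weight decay is small. Almost every training run that converges finds it.

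We show that training can instead be captured by a stable rotating solution with **one** feature direction, however many uncorrelated values are being predicted. With fixed targets, a one-feature model is unstable when there is more to learn, because a second feature grows to fit the residual. With bootstrapped targets, the rotation of the first feature can prevent every other feature from growing.

## 2 Related work

The UFM was introduced for classification in [3, 4], and its squared-error landscape was analyzed in [5]. The regression theory of [1] has been followed by studies of intrinsic dimension [6] and of intermediate layers [7]. These works use fixed targets.

On-policy temporal-difference (TD) learning converges with fixed linear features, but can diverge with a specially designed nonlinear approximator [8]. It is a gradient method on reversible chains [9]. Brandfonbrener and Bruna [10] give bounds for homogeneous approximators and extend the divergent example to most irreversible chains. Tang and Munos [11] study TD with freely learned features and prove that the value error decreases on reversible chains.

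The closest example to ours is due to Le Lan et al. [12]. They exhibit a rotating representation when two features must serve three prediction tasks and the readout is solved exactly. In that example the width imposes the rank deficiency. In ours it is produced by training, at every width.

Kumar et al. [13] identified loss of feature rank under bootstrapping and analyzed it as the accumulated effect of regularization over repeated fits. Lyle et al. [14] related rank loss to sparse rewards. Our mechanism differs from both: the reward covariance is nearly isotropic, and repeated regularized fitting gives full rank. We know of no earlier proof that TD can hold an arbitrarily wide model at rank one under these conditions.

The proofs use several familiar ideas: the balance law between adjacent layers [15], the rank-one limit of small initialization [16], averaging, and Krein's signature argument for linear stability [17]. We prove the forms that we need.

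## 3 Neural regression collapse with bootstrapped targets

### 3.1 Fixed targets

There are $M$ examples, with features $H\in\mathbb R^{d\times M}$, weights $W\in\mathbb R^{n\times d}$, and targets $Y\in\mathbb R^{n\times M}$. We center the targets and omit the bias, whose optimal value is then zero. We also divide features, targets, predictions and rewards by $\sqrt M$. Their Frobenius norms are thus root mean squares, and the target covariance is $\Sigma=YY^T$.

With both regularization parameters equal to $\lambda>0$, the UFM loss of [1] is

$$
\mathcal L_Y(W,H)=\tfrac12\|WH-Y\|_F^2+\tfrac\lambda2\big(\|W\|_F^2+\|H\|_F^2\big).
$$

Let $\mathcal S$ replace each singular value $s$ of a matrix by $(s-\lambda)_+$. This is the proximal map of $\lambda$ times the nuclear norm [18]. For $d\ge n$, the minimizers of $\mathcal L_Y$ are exactly the pairs with

$$
WH=\mathcal S(Y),\qquad W^TW=HH^T; \tag{1}
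$$

see [1, 5]. If $\lambda^2<\lambda_{\min}(\Sigma)$, they have rank $n$ and satisfy $WW^T=\Sigma^{1/2}-\lambda I$.

We use NRC1 and NRC2 in unnormalized form. They say that the mean squared distance from the features to their best-fitting $n$-dimensional subspace, respectively to the row space of $W$, tends to zero. As in [1], NRC3 says that for some $\gamma\in(0,\lambda_{\min}(\Sigma))$,

$$
\mathrm{NRC3}:=\left\|\frac{WW^T}{\|WW^T\|_F}-\frac{\Sigma^{1/2}-\gamma^{1/2}I}{\|\Sigma^{1/2}-\gamma^{1/2}I\|_F}\right\|_F^2\longrightarrow0 .
$$

### 3.2 Bootstrapped targets

Now let the examples be the states of a Markov chain with transition matrix $P$. We take $P$ doubly stochastic, so the uniform weighting of the examples is on-policy and $\|P\|_{\rm op}=1$. Let $R\in\mathbb R^{n\times M}$ contain $n$ centered reward signals, and let $\beta\in[0,1)$ be the discount factor. The true values solve

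$$
V_{\rm true}=R+\beta V_{\rm true}P^T .
$$

Their covariance is denoted by $\Sigma_{\rm true}$.

A prediction $V$ produces the bootstrapped target $Y(V)=R+\beta VP^T$. TD learning follows the negative gradient of $\mathcal L_Y$ at $Y=Y(WH)$, without differentiating the target. With $A=I-\beta P$, its expected continuous-time dynamics are

$$
\dot W=-FH^T-\lambda W,\qquad \dot H=-W^TF-\lambda H,\qquad F=WHA^T-R. \tag{2}
$$

## 4 Unconstrained feature model

The proofs of the results in this section are in the appendix.

### 4.1 What survives bootstrapping

Our first theorem follows from standard arguments and serves as the baseline.

**Theorem 4.1.** *Let $d\ge n$.*

*(i) There is a unique $V_*$ with $V_*=\mathcal S(Y(V_*))$. Repeatedly freezing the targets and minimizing the UFM loss gives predictions that converge to $V_*$ at rate $\beta$. Moreover,*

$$
\|V_*-V_{\rm true}\|_F\le\frac{\sqrt n\,\lambda}{1-\beta}.
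$$

*(ii) Every solution of (2) is bounded for $t\ge0$ and satisfies NRC1 and NRC2, with both errors at most $e^{-2\lambda t}\|H(0)\|_F^2$.*

*(iii) For almost every initialization, if the solution of (2) converges, then its limit minimizes $\mathcal L_{Y(V_*)}$. If $A$ is symmetric, every solution converges.*

Let $\Sigma_*$ be the covariance of $Y(V_*)$. When $\lambda^2<\lambda_{\min}(\Sigma_*)$, the limits in (iii) have rank $n$ and satisfy NRC3 with $\Sigma=\Sigma_*$ and $\gamma=\lambda^2$.

### 4.2 Collapse to a line

**Theorem 4.2.** *Let $n\ge3$ be odd and let $0<\tau<1/2$. There exist a doubly stochastic $P$ with positive entries, centered rewards $R$, a discount $\beta\in(0,1)$, and a weight decay $0<\lambda<\tau(1-\beta)$ with the following properties.*

*(a) Each of $\|\Sigma_{\rm true}-I\|_{\rm op}$, $\|\Sigma_*-I\|_{\rm op}$ and $\|V_*-V_{\rm true}\|_F$ is less than $\tau$.*

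*(b) Take any width $d\ge1$ and any $(W_0,H_0)$ outside a certain proper linear subspace. For all sufficiently small $\alpha>0$, the solution of (2) starting at $\alpha(W_0,H_0)$ satisfies*

$$
W(t)=w(t)\theta^T+O(e^{-ct}),\qquad H(t)=\theta\,h(t)^T+O(e^{-ct})
$$

*for some $c>0$ and some fixed unit vector $\theta\in\mathbb R^d$. The limiting prediction $w(t)h(t)^T$ is quasi-periodic and nonconstant, and $|w(t)|^2=|h(t)|^2>1/\tau$.*

*(c) If $n=3$, the limiting prediction is periodic, and (a) and (b) hold for all admissible $(P,R,\beta,\lambda)$ in a neighborhood of the constructed one.*

**Corollary 4.3.** *The trajectories in Theorem 4.2(b) have the following properties.*

*(i) The share of $\|H\|_F^2$ carried by the first principal component tends to one.*

*(ii) NRC3 fails for every $\gamma$, whether $\Sigma$ is $\Sigma_{\rm true}$ or $\Sigma_*$. For $\gamma=\lambda^2$, the lower limit of the metric is at least $2-2/\sqrt n-O(\tau)$.*

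*(iii) $\liminf_{t\to\infty}\|WH-V_{\rm true}\|_F\ge1/\tau-\sqrt{2n}$.*

These results lead to three observations.

1. Neither the targets nor the amount of shrinkage explains the lost rank. The true values are nearly uncorrelated with equal variances, and the regularized fixed point is nearly exact.
2. Width does not help, since one process works for every $d$. Under Gaussian initialization, the probability of collapse to a line tends to one as the variance tends to zero.
3. Freezing the targets between fits does help, by Theorem 4.1(i). Ordinary regression on $V_{\rm true}$ also recovers rank $n$, by Theorem 4.1(iii) with discount zero.

### 4.3 The rotating solution

Write $n=2m+1$ and identify $\mathbb R^n$ with $\mathbb R\times\mathbb C^m$. Our chain is a small perturbation of one made of a randomly flipping sign and $m$ noisy clocks. The rewards are the sign and the positions of the clocks on the unit circle.

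For small $\eta>0$ and $0\le\lambda\le\eta^4$, define

$$
\begin{gathered}
\Omega=\operatorname{diag}(0,i\Omega_1,\dots,i\Omega_m),\qquad \Omega_k=\eta^{-1}+k\eta^{-1/2},\\
T=(\eta I+\Omega)^{-1},\qquad A_\eta=\eta\,(T-\Omega-\lambda I).
\end{gathered}
$$

As a real matrix, $\Omega$ is skew-symmetric. The diagonal entries of $A_\eta$ are

$$
a_0=1-\eta\lambda,\qquad a_k=\nu_k-i\omega_k,\qquad \nu_k=\eta^4\big(1+O(\sqrt\eta)\big),\qquad \omega_k=1+O(\sqrt\eta). \tag{3}
$$

Appendix C realizes $A=A_\eta$ and $R=I$ on an invariant subspace of functions of the state, up to a rescaling of time. On that subspace, the width-one version of (2) is

$$
\dot w=h-\Gamma w,\qquad \dot h=w-(gA_\eta+\lambda)h,\qquad g=|w|^2,\quad \Gamma=h^TA_\eta h+\lambda. \tag{4}
$$

Write $w=(u,v_1,\dots,v_m)$ and $h=(x,\zeta_1,\dots,\zeta_m)$, and let

$$
\mathcal M=\{(w,h):\ w=Th,\ \ |w|^2=|h|^2=1/\eta,\ \ u>0\}.
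$$

This set is nonempty, because $T$ expands the real coordinate and contracts the others. On $\mathcal M$ we have $h=\eta w+\Omega w$, so $h^Tw=1$ and $\Gamma=\eta$. Substitution in (4) gives

$$
\dot w=\Omega w,\qquad \dot h=\Omega h .
$$

Thus $\mathcal M$ consists of exact rotating solutions with predictions of norm $1/\eta$.

It remains to show that training reaches these solutions and stays there. Lemmas A.1–A.3 show that a feature emerging from small initialization grows until it reaches $\mathcal M$, with a substantial component on every clock. Lemma A.4 shows that no second feature can then grow. Informally, the part of a new feature orthogonal to $h$ is carried along by the rotation of $h$, while its readout barely moves. The two drift out of phase before they can reinforce each other.

## 5 Conclusion

In the UFM, unnormalized NRC1 and NRC2 survive bootstrapping, but they only bound the feature dimension from above. The dimension can fall from $n$ to one on a well-conditioned problem whose regularized fixed point is nearly exact.

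Our results concern expected continuous-time dynamics, and we have not tested them on deep networks. The examples use discounts close to one, and we have not quantified how small the initialization must be. For $n\ge5$ the damping rates of the clocks are tuned to one another. Whether rank-one collapse holds on an open set of processes in those dimensions remains open.

## A Supplementary lemmas

Stack the parameters as $U=\binom{W}{H^T}$. Then (2) becomes

$$
\dot U=-\begin{pmatrix}\lambda I&F\\F^T&\lambda I\end{pmatrix}U=LU+\mathcal C(U),\qquad L=\begin{pmatrix}-\lambda I&R\\R^T&-\lambda I\end{pmatrix}, \tag{5}
$$

where $\mathcal C$ is homogeneous and cubic. Direct differentiation gives the balance law

$$
\tfrac{d}{dt}(HH^T-W^TW)=-2\lambda\,(HH^T-W^TW). \tag{6}
$$

We call a solution *balanced* if $HH^T=W^TW$. The first lemma describes how solutions leave the origin.

**Lemma A.1.** *Let $A$ be any matrix with $A+A^T\succeq0$, let $\lambda\ge0$, and suppose $\mu:=\|R\|_{\rm op}-\lambda>0$. Let $\Pi$ be the orthogonal projection onto the $\mu$-eigenspace of $L$.*

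*For each $\Xi$ with $L\Xi=\mu\Xi$, there is a unique solution with*

$$
U_\Xi(t)=e^{\mu t}\Xi+O(e^{3\mu t})\qquad(t\to-\infty).
$$

*It is balanced, and $U_\Xi(t)$ is continuous in $(A,R,\lambda,\Xi)$. The solution starting at $\alpha U_0$, evaluated at time $t+\mu^{-1}\log(1/\alpha)$, tends to $U_{\Pi U_0}(t)$ as $\alpha\to0$.*

*Proof.* The symmetric matrix $L$ has largest eigenvalue $\mu$, and $\langle U,\mathcal C(U)\rangle=-2\langle WH,WHA^T\rangle\le0$. Hence $\|U(t)\|_F\le e^{\mu t}\|U(0)\|_F$ for $t\ge0$. Variation of constants gives

$$
\|U(t)-e^{tL}U(0)\|_F\le C\|U(0)\|_F^3\,e^{3\mu t},
$$

with $C$ locally uniform in the parameters. By Arzelà–Ascoli, the time-shifted solutions have subsequential limits as $\alpha\to0$. Each limit is a solution on $\mathbb R$ with

$$
\|U(t)-e^{\mu t}\Pi U_0\|_F\le C\|U_0\|_F^3\,e^{3\mu t}.
$$

This proves existence.

The norm $D(t)$ of the difference of two such solutions is $O(e^{3\mu t})$ and satisfies $\dot D\le(\mu+Ce^{2\mu t})D$ for $t\le0$. Thus $D(t)\le C'e^{\mu(t-s)}D(s)\to0$ as $s\to-\infty$, which proves uniqueness. Compactness and uniqueness give both the convergence and the continuity. Finally, (6) and $U_\Xi(-\infty)=0$ force balance. ∎

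As $\eta\to0$, system (4) tends to the system with $A_0=\operatorname{diag}(1,-i,\dots,-i)$ and $\lambda=0$. Let

$$
\mathbf e=(1,\dots,1)/\sqrt{m+1}\in\mathbb R\times\mathbb C^m,
$$

and consider the solution of this limiting system given by Lemma A.1 with $\Xi=(\mathbf e,\mathbf e)$. By uniqueness, its $m$ complex coordinates agree. Writing $v_k=v/\sqrt m$ and $\zeta_k=\zeta/\sqrt m$, we obtain

$$
\dot u=x-x^2u,\qquad \dot x=u-gx,\qquad \dot v=\zeta-x^2v,\qquad \dot\zeta=v+ig\zeta,
$$

with $g=u^2+|v|^2=x^2+|\zeta|^2$. The next lemma shows that this solution grows without bound.

**Lemma A.2.** *Let $Q=|\zeta|^2-|v|^2=u^2-x^2$. Along this solution, $Q>0$ and $u>0$. As $t\to\infty$,*

$$
Q\to\infty,\qquad Qx/u\to1,\qquad Qv/\zeta\to-i .
$$

*Proof.* Put $\rho=|v|^2$. Then $\dot Q=2x^2\rho$ and $Q(-\infty)=0$. Since $u,x,\rho>0$ for very negative times, $Q>0$ and $u>0$ at all times. Also $0<x\le1$, because $\dot x>0$ at $x=0$, while $\dot x\le\sqrt g-gx<0$ for $x>1$.

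*A bound on $|v\zeta|$.* Write $\bar v\zeta=j_1+ij_2$ and $\ell=|v\zeta|$, so that $\ell^2=\rho(Q+\rho)$ and $g=Q+\rho+x^2$. We have

$$
\dot\rho=2j_1-2x^2\rho,\qquad \frac{dj_1}{dt}=Q+2\rho-gj_2-x^2j_1,\qquad \frac{dj_2}{dt}=gj_1-x^2j_2 .
$$

Define

$$
\Phi=1+Q\rho+\tfrac12\rho^2-2j_2=j_1^2+(j_2-1)^2-\tfrac12\rho^2 .
$$

Then $\ell^2/2-2\ell\le\Phi\le(1+\ell)^2$, and

$$
\dot\Phi=-2x^2(Q\rho+j_1-j_2). \tag{7}
$$

Suppose $\Phi>16$, so that $\ell>3$. If $\rho\le Q$, then $Q\rho\ge\ell^2/2\ge\sqrt2\,\ell\ge|j_1-j_2|$, so $\dot\Phi\le0$. If $\rho>Q$, then $\sqrt2\,\ell\le2\rho$, so $\dot\Phi\le(2-Q)\dot Q$. In both cases $\dot\Phi\le(2-Q)_+\dot Q$, whose total integral is at most $2$. Since $\Phi(-\infty)=1$, we get $\Phi\le18$. Therefore $\ell$, $\rho$, $Q\rho$ and $\dot Q$ are bounded.

*Growth of $Q$.* If $Q$ were bounded, the whole solution would be bounded. On a solution in its limit set, $Q$ would be a positive constant, so $xv\equiv0$ and $u>0$. The zeros of $x$ would be isolated, since $\dot x=u$ there. Hence $v\equiv0$, and then $\zeta\equiv0$, contradicting $Q>0$. Thus $Q\to\infty$ and $\rho\to0$.

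*The two ratios.* For $y=Qx/u\in(0,Q)$, we compute

$$
\dot y=Q(1-y)-\rho y-y^2/Q+y\dot Q/Q=Q(1-y)+O(y).
$$

Hence $y\to1$, and $x^2=(1+o(1))/Q$. Equation (7) now reads

$$
\dot\Phi=-\tfrac2Q\big(\Phi+j_1+j_2-1+o(1)\big).
$$

Also $\frac{d}{dt}(j_2-j_1)=Q(j_1+j_2-1)+O(1)$. Consequently $\Psi=\Phi+2(j_2-j_1)/Q^2$ satisfies $\dot\Psi=-\frac2Q(\Psi+o(1))$. Since $\dot Q$ is bounded, $\int^\infty dt/Q=\infty$, and so $\Psi\to0$. It follows that $j_1\to0$ and $j_2\to1$. Finally, $Qv/\zeta=(j_1-ij_2)\,Q/(Q+\rho)\to-i$. ∎

We return to $\eta>0$, where the growth stops at $\mathcal M$. Consider balanced points of (4) with $u>0$ and $Q_k:=|\zeta_k|^2-|v_k|^2>0$ for all $k$. Put

$$
Q=\sum_kQ_k=u^2-x^2,\qquad s_k^*=\frac1{\eta+i\Omega_k},\qquad c_k=\frac{\eta^2}{1-\eta^2}+\frac1{1-|s_k^*|^2}=1+O(\eta^2),
$$

and define

$$
q=\sum_kc_kQ_k,\quad \epsilon=\frac1q,\quad r=\eta q,\quad y=\frac{qx}{u},\quad z_k=\frac{qv_k}{\zeta_k},\quad \pi_k=\frac{Q_k}{Q}.
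$$

The variables $y,z,r,\pi$ and the phases $\arg\zeta_k$ are smooth coordinates on this set. The weights $c_k$ make $q=|h|^2$ whenever $w=Th$. Hence $\mathcal M$ is given in these coordinates by

$$
y=1,\qquad r=1,\qquad z_k=z_k^*:=s_k^*/\eta=-i+O(\sqrt\eta).
$$

Fixing the probability vector $\pi$ selects an invariant torus in $\mathcal M$.

**Lemma A.3.** *There is $\kappa_0>0$, depending only on $m$, such that the following holds for all small $\eta$ and all $0\le\lambda\le\eta^4$. Suppose a balanced solution of (4) visits a point with*

$$
|y-1|<\kappa_0,\qquad |z_k+i|<\kappa_0,\qquad \epsilon<\kappa_0,\qquad r<2,\qquad \pi_k>\tfrac3{4m}\qquad\text{for all }k.
$$

*Then it converges to a torus $\mathcal T=\mathcal M\cap\{\pi=\pi^\infty\}$ with all $\pi_k^\infty>1/(2m)$. For balanced solutions starting near $\mathcal T$, the distance to $\mathcal M$ at time $t$ is at most $C_\eta e^{-c_\eta t}$ times its initial value, with $c_\eta>0$.*

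*Proof.* Put $p_k=z_k-z_k^*$. We work where $|y-1|\le1$, $|p_k|\le1$, $\epsilon\le1/10$, $r\le2$ and $\pi_k\ge1/(2m)$. Constants depend only on $m$ unless stated otherwise.

*Step 1: expansion.* Write $\mathcal O(\epsilon^j)$ for $\epsilon^j$ times a function of $(y,z,\pi,r,\epsilon)$ with uniformly bounded $C^1$ norm. In forming these functions we substitute $\eta=r\epsilon$ and treat the bounded numbers $\omega_k$, $\hat\nu_k=\nu_k/\eta^4$, $\lambda/\eta^4$ and $\hat c_k=(c_k-1)/\eta^2$ as parameters. From

$$
Q=\frac{q}{\sum_k c_k\pi_k},\qquad u^2=\frac{Q}{1-\epsilon^2y^2},\qquad |\zeta_k|^2=\frac{\pi_kQ}{1-\epsilon^2|z_k|^2},
$$

we obtain

$$
\Gamma=\epsilon y^2+\mathcal O(\epsilon^3),\qquad g=q+\epsilon G+\mathcal O(\epsilon^3),\qquad G:=y^2+\sum_k\pi_k\big(|z_k|^2-r^2\hat c_k\big).
$$

For $s_0=x/u$ and $s_k=v_k/\zeta_k$, system (4) gives exactly

$$
\begin{aligned}
\dot s_0&=1-s_0^2-(a_0g+\lambda-\Gamma)s_0,\\
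\dot s_k&=1-s_k^2-(\Gamma-a_kg-\lambda)s_k,\\
\dot Q_k&=2\Gamma|v_k|^2-2(\nu_kg+\lambda)|\zeta_k|^2 .
\end{aligned}
$$

Since $\dot q/q$ is a weighted average of the $\dot Q_k/Q_k$, it follows that

$$
\begin{aligned}
\dot Q_k/Q_k&=2\epsilon^3\big(y^2|z_k|^2-\hat\nu_kr^4+\mathcal O(\epsilon)\big),\\
\dot y&=\epsilon^{-1}(1-y)+\mathcal O(\epsilon),\\
\epsilon\dot z_k&=1-i\omega_kz_k+\epsilon^2f_k,\qquad f_k=-z_k^2-y^2z_k-i\omega_kGz_k+\mathcal O(\epsilon^2).
\end{aligned} \tag{8}
$$

*Step 2: distance to $\mathcal M$.* Put $\Delta_1=|y-1|$, $\Delta_3=|r-1|$ and $D=\Delta_1+|p|+\Delta_3$. Derivatives of norms below are right derivatives.

For every $\pi$, the right sides of (8) vanish at $(y,z,r,\epsilon)=(1,z^*,1,\eta)$, because that point lies on $\mathcal M$. We subtract these values and use $|\epsilon-\eta|=\epsilon\Delta_3$ and $\eta\le2\epsilon$. The first two equations give

$$
\dot Q_k/Q_k=2\epsilon^3\big(1-r^4+O(\Delta_1+|p|+\sqrt\epsilon\,\Delta_3)\big), \tag{9}
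$$

$$
\dot\Delta_1\le-\Delta_1/\epsilon+C\epsilon D. \tag{10}
$$

For the third equation, define

$$
b_k=f_k(1,z^*,\pi,r,\epsilon)-r^2f_k(1,z^*,\pi,1,\eta),\qquad \tilde p_k=p_k+i\epsilon^2b_k/\omega_k .
$$

Here $b_k=O(\Delta_3)$, and (9) gives $\frac{d}{dt}(\epsilon^2b_k)=O(\epsilon^5D)$. Let $\langle\tilde p\rangle=\sum_k\pi_k\tilde p_k$, and let $G_*\in\mathbb R$ be the value of $G$ at $y=1$, $z=z^*$. Expanding $f_k$ about $z^*$ yields

$$
\begin{aligned}
\frac{d\tilde p_k}{dt}={}&-\frac{i\omega_k}{\epsilon}\tilde p_k+\epsilon\big[-\tilde p_k+i(2-G_*)\tilde p_k+2\operatorname{Im}\langle\tilde p\rangle\big]\\
&+\epsilon\,O\big(|\tilde p|^2+\sqrt\epsilon\,|\tilde p|+\Delta_1+\epsilon^2D\big).
\end{aligned}
$$

Define a norm $\Delta_2$, comparable to $|\tilde p|$, by

$$
\Delta_2^2=\sum_k\pi_k|\tilde p_k|^2-2\epsilon^2\big(\operatorname{Re}\langle\tilde p\rangle\big)^2 .
$$

The derivative of the sum contains $4\epsilon\operatorname{Re}\langle\tilde p\rangle\operatorname{Im}\langle\tilde p\rangle$. The derivative of the correction cancels this term, up to errors of the sizes already present, because $\omega_k=1+O(\sqrt\epsilon)$. Therefore

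$$
\dot\Delta_2\le-\epsilon\Delta_2+C\epsilon\big(\Delta_2^2+\sqrt\epsilon\,\Delta_2+\Delta_1+\epsilon^2D\big). \tag{11}
$$

Note also that $|p|\le C(\Delta_2+\epsilon^2\Delta_3)$.

*Step 3: trapping.* Choose $\kappa$ small, then $\epsilon_0$ small, and require $\eta\le\epsilon_0/2$. Consider the region

$$
\Delta_1\le\kappa^2,\qquad \Delta_2\le\kappa,\qquad \epsilon\le\epsilon_0,\qquad r\le2 .
$$

For small $\kappa_0$ and $\eta$, it contains the point in the statement. The flow points strictly inward on its four faces, by (10), (11), (9) and (9), respectively. The solution therefore stays in this region as long as all $\pi_k\ge1/(2m)$.

Since $|1-r^4|\ge\Delta_3$, equation (9) also gives

$$
\tfrac{d}{dt}\big|\sqrt\epsilon-\sqrt\eta\big|\le\epsilon^{7/2}\big(-\tfrac12\Delta_3+C\Delta_1+C\Delta_2\big).
$$

Let

$$
\mathcal E=C_1\epsilon^3\Delta_1+\epsilon\Delta_2+\big|\sqrt\epsilon-\sqrt\eta\big|,
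$$

where $C_1$ exceeds the constant in (11) by one. Combining the three differential inequalities and using $\dot\epsilon/\epsilon=O(\epsilon^3)$, we find, for small $\epsilon_0$,

$$
\dot{\mathcal E}\le-\tfrac14\big(\epsilon^2\Delta_1+\epsilon^2\Delta_2+\epsilon^{7/2}\Delta_3\big). \tag{12}
$$

The term $1-r^4$ in (9) is the same for every $k$. Hence

$$
\big|\tfrac{d}{dt}\log\pi_k\big|\le C\epsilon^3\big(\Delta_1+\Delta_2+\sqrt\epsilon\,\Delta_3\big)\le-C'\dot{\mathcal E}.
$$

The total variation of $\log\pi_k$ is thus at most $C'$ times the initial value of $\mathcal E$, which is $O(\sqrt{\epsilon_0})$. For small $\epsilon_0$, each $\pi_k$ stays above $2/(3m)$ and converges.

In the trapping region, $\eta/2\le\epsilon\le\epsilon_0$. So (12) gives exponential decay of $\mathcal E$, at a rate depending on $\eta$. Near the limiting torus, $\mathcal E$ is comparable to the distance to $\mathcal M$, with constants depending on $\eta$. The same estimates apply to all nearby balanced solutions, which proves the last assertion. ∎

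The final lemma concerns an infinitesimal additional feature. By (5), it evolves according to

$$
\dot\phi=-F(t)\psi-\lambda\phi,\qquad \dot\psi=-F(t)^T\phi-\lambda\psi,\qquad F=w(A_\eta h)^T-I. \tag{13}
$$

**Lemma A.4.** *Let $\eta$ be small and $0<\lambda\le\eta^4$. Along any solution in $\mathcal M$ with all $\pi_k\ge1/(2m)$, solutions of (13) decay exponentially modulo the line spanned by $(w(t),h(t))$.*

*Proof.* Since $A_\eta$ commutes with $\Omega$, we have $F(t)=e^{t\Omega}F(0)e^{-t\Omega}$. In the rotating frame, (13) has the constant matrix $K-\lambda I$, where

$$
K=\begin{pmatrix}-\Omega&-F(0)\\-F(0)^T&-\Omega\end{pmatrix}.
$$

The matrix $K$ is skew with respect to the indefinite form $|\phi|^2-|\psi|^2$. The vector $\xi=(w,h)$ is null for this form, and $K\xi=\lambda\xi$. Thus $K$ preserves the hyperplane $\{w^T\phi=h^T\psi\}$ and acts as $-\lambda$ on the quotient by it.

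This hyperplane, taken modulo $\xi$, is identified with $w^\perp\oplus h^\perp$. Let $\Pi_w$ and $\Pi_h$ be the orthogonal projections onto these two spaces. Since $\Pi_wF=-\Pi_w$, the induced matrix is

$$
K'=\begin{pmatrix}-\Pi_w\Omega\Pi_w&\Pi_w\Pi_h\\ \Pi_h\Pi_w&-\Pi_h\Omega\Pi_h\end{pmatrix}.
$$

It suffices to show that all eigenvalues of $K'$ are imaginary.

Suppose one is not. Its eigenvector is null for the Hermitian extension of the form, so $|\phi|=|\psi|\ne0$. The off-diagonal blocks have norm at most $1$, and the diagonal blocks are normal. Hence the eigenvalue is within distance $1$ of the spectrum of each diagonal block. These two spectra are therefore within distance $2$ of each other.

From $h=\eta w+\Omega w$ and $|h|=|w|$, we get

$$
\|\Omega-\Pi_w\Omega\Pi_w\|_{\rm op}=|\Omega w|/|w|\le1 .
$$

By Weyl's inequality, the spectrum of $\Pi_w\Omega\Pi_w$ on $w^\perp$ lies within distance $1$ of $\{\pm i\Omega_k\}$. The one remaining eigenvalue, zero, belongs to $w$. By conjugation symmetry, there is then a nonzero complex $\psi\perp h$ with

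$$
(\Omega-is)\psi\in\mathbb Ch,\qquad s\in\mathbb R,\qquad |s-\Omega_k|\le3\ \text{ for some }k .
$$

Expand $h$ in an orthonormal eigenbasis of $\Omega$, with coefficients $h_j$ and eigenvalues $i\Omega_j$, where $-m\le j\le m$, $\Omega_0=0$ and $\Omega_{-j}=-\Omega_j$. For small $\eta$,

$$
|h_k|^2=|\zeta_k|^2/2\ge|h|^2/(6m).
$$

Because $h_k\ne0$ and $\psi\perp h$, the vector $(\Omega-is)\psi$ is a nonzero multiple of $h$, and $s\ne\Omega_k$. Orthogonality now gives

$$
\sum_{j=-m}^m\frac{|h_j|^2}{\Omega_j-s}=0 .
$$

The $k$-th term has absolute value at least $|h|^2/(18m)$. The others total at most $|h|^2/(\eta^{-1/2}-3)$ in absolute value. This is impossible for small $\eta$. ∎

## B Proof of Theorem 4.1

(i) Proximal maps are nonexpansive, so $V\mapsto\mathcal S(Y(V))$ is a $\beta$-contraction in Frobenius norm. By (1), it is the update made by one exact fit to frozen targets. The error bound follows from $\|\mathcal S(Y)-Y\|_F\le\sqrt n\,\lambda$ and

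$$
Y(V_*)-V_{\rm true}=\beta(V_*-V_{\rm true})P^T. \tag{14}
$$

(ii) With $V=WH$,

$$
\tfrac12\tfrac{d}{dt}\|U\|_F^2=-2\langle VA^T-R,V\rangle-\lambda\|U\|_F^2\le\frac{\|R\|_F^2}{2(1-\beta)}-\lambda\|U\|_F^2 .
$$

Thus $U$ is bounded. If $\Pi_t$ is the orthogonal projection onto $\ker W(t)$, then (6) gives

$$
\|\Pi_tH(t)\|_F^2=\operatorname{tr}\big[\Pi_t(HH^T-W^TW)(t)\big]\le e^{-2\lambda t}\|H(0)\|_F^2 .
$$

This is NRC2. It implies NRC1 because the row space of $W$ has dimension at most $n$.

(iii) An equilibrium is balanced and satisfies $FH^T=-\lambda W$ and $W^TF=-\lambda H$. In particular,

$$
\langle-F/\lambda,V\rangle=\|W\|_F^2=\|V\|_* .
$$

If $\|F\|_{\rm op}\le\lambda$, then $-F/\lambda$ is a subgradient of the nuclear norm at $V$. Hence $V=\mathcal S(V-F)=\mathcal S(Y(V))$. So $V=V_*$, and the equilibrium is a minimizer by (1).

Suppose instead that $\|F\|_{\rm op}>\lambda$. Then $W$ has a nontrivial kernel. Otherwise $d=n$, and $W^TFF^TW=\lambda^2W^TW$ would give $\|F\|_{\rm op}=\lambda$. Take $0\ne\theta\in\ker W=\ker H^T$ and a top singular pair $(\phi,\psi)$ of $-F$. The perturbation $\binom\phi\psi\theta^T$ leaves $WH$ unchanged to first order. It is therefore an eigenvector of the linearized flow, with eigenvalue $\|F\|_{\rm op}-\lambda>0$.

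For a $C^1$ map with everywhere invertible derivative, the points converging to fixed points that have an eigenvalue of modulus greater than one form a null set [19]. Applying this to the time-one map proves the first assertion.

If $A$ is symmetric, (2) is the gradient flow of the polynomial

$$
\tfrac12\langle VA,V\rangle-\langle R,V\rangle+\tfrac\lambda2\|U\|_F^2 .
$$

Bounded trajectories of analytic gradient flows converge, by Łojasiewicz's theorem. ∎

## C Proof of Theorem 4.2

Multiplying $(A,R,\lambda)$ by a constant $\sigma>0$ only rescales time in (2). In this proof, $\lambda$ denotes the parameter in (4), and the actual weight decay is $\sigma\lambda$.

**Step 1: choice of $\eta$.** By Lemma A.2, there is a time at which the limiting solution has $1/Q$, $|Qx/u-1|$ and $|Qv/\zeta+i|$ all less than $\kappa_0$. That solution has $\pi_k=1/m$ for all $k$.

By Lemma A.1, for all small $\eta$ and all $0\le\lambda\le\eta^4$, the solution $\xi(t)$ of (4) that leaves the origin along $(\mathbf e,\mathbf e)$ meets the hypotheses of Lemma A.3 at that time. It therefore converges to a torus $\mathcal T$ on which all $\pi_k>1/(2m)$.

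Fix such an $\eta<\tau$, small enough for Lemma A.4. By (3), we may also require

$$
\|A_\eta^{-T}A_\eta^{-1}-I\|_{\rm op}<\tau/2 .
$$

**Step 2: the Markov chain.** First take $\lambda=0$. Since every $\operatorname{Re}a_k$ is positive, we can choose $\sigma>0$ and $\beta<1$ such that all the numbers

$$
\mu_k=(1-\sigma a_k)/\beta,\qquad 0\le k\le m,
$$

lie in the open unit disc. Choose $N\ge3$ so that they lie in the interior of the convex hull of the $N$-th roots of unity. These conditions persist for small $\lambda>0$.

There are then independent random variables $X_0\in\mathbb Z_2$ and $X_1,\dots,X_m\in\mathbb Z_N$, each with full support, such that

$$
\mathbb E(-1)^{X_0}=\mu_0,\qquad \mathbb E\,e^{2\pi iX_k/N}=\mu_k .
$$

Let $P$ be the random walk on $\mathbb Z_2\times\mathbb Z_N^m$ with this increment. It has $M=2N^m$ states, is doubly stochastic, and has positive entries.

Define an isometry $J:\mathbb R^n\to\mathbb R^M$ by

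$$
J(x,\zeta)(j)=M^{-1/2}\Big(x(-1)^{j_0}+\sqrt2\sum_{k=1}^m\operatorname{Re}\big(\zeta_ke^{2\pi ij_k/N}\big)\Big).
$$

Its range $E$ is orthogonal to the constants and invariant under $P$ and $P^T$. Moreover, $(I-\beta P)J=\sigma JA_\eta$. Set $R=\sigma J^T$. After identifying $E$ with $\mathbb R^n$ and rescaling time, the width-one flow on $\mathbb R^n\times E$ is exactly (4).

The true values are $V_{\rm true}=A_\eta^{-T}J^T$, so $\|\Sigma_{\rm true}-I\|_{\rm op}<\tau/2$. By Theorem 4.1(i) and (14), we can fix $0<\lambda\le\eta^4$ so small that (a) holds and $\sigma\lambda<\tau(1-\beta)$.

**Step 3: stability at every width.** Equation (5) multiplies $U$ on the left by a matrix depending only on $UU^T$. The rows of $U$ therefore stay in a fixed subspace of dimension at most $n+M$. After an orthogonal change of feature basis, and adding or deleting zero columns, every solution becomes one of width $d=n+M$. It suffices to treat this width.

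Let

$$
\mathcal N=\Big\{\tbinom{w}{Jh}\theta^T:\ (w,h)\in\mathcal M,\ |\theta|=1\Big\},
$$

and let $\mathcal K\subset\mathcal N$ be the compact invariant subset with $(w,h)\in\mathcal T$. We claim that, along $\mathcal K$, the linearized flow contracts exponentially modulo the tangent spaces of $\mathcal N$.

By symmetry, take $\theta$ to be the first coordinate vector. The columns of the linearization then decouple.

* The first column follows the linearized width-one flow. Its $E^\perp$ component obeys $\dot h_\perp=-(gA/\sigma+\lambda)h_\perp$ and decays because $A+A^T\succeq0$. Its imbalance decays by (6). The remaining balanced directions contract modulo the tangent space of $\mathcal M$, by Lemma A.3.
* In every other column, the $E^\perp$ component decays at rate $\lambda$. The rest follows (13), and contracts modulo the tangent direction $(w,h)$ by Lemma A.4.

These are the diagonal blocks of a triangular system with bounded coefficients, so the claim follows.

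**Step 4: selecting the initial direction.** At present all singular values of $R$ are equal. We make the top one simple without changing the flow on $\mathcal N$.

Choose a unit vector $\chi\in\mathbb R^M$ orthogonal to $E$ and to the constants, and put

$$
R_\delta=\sigma\big(J^T+\delta\,\mathbf e\chi^T\big),\qquad P_\delta=P-\frac{\sigma\delta\eta}{\beta}\,\chi\,\mathbf e^TTJ^T .
$$

For small $\delta>0$, the rewards are centered, $P_\delta$ is positive and doubly stochastic, and (a) still holds by continuity.

On $\mathcal N$ we have $Th=w$ and $\eta|w|^2=1$. The matrix $F$ therefore changes by $-\sigma\delta(\Pi_w\mathbf e)\chi^T$. This change annihilates $Jh$, and its transpose annihilates $w$. So the vector field on $\mathcal N$ is unchanged.

By Step 3 and continuity, there are a time $t_*$ and a neighborhood of $\mathcal K$ in which the time-$t_*$ map at least halves the distance to $\mathcal N$, for all small $\delta$. Extend the coordinates $\pi$, $\theta$ and $\arg\zeta_k$ smoothly off $\mathcal N$. Their time derivatives are $0$, $0$ and $\Omega_k$, respectively, up to errors bounded by a constant times the distance to $\mathcal N$. Summed over successive time intervals, these errors are bounded by a geometric series.

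Hence there is a smaller open neighborhood $\mathcal U$ of $\mathcal K$, independent of small $\delta$, from which solutions never leave the first neighborhood. Along these solutions, the distance to $\mathcal N$ decays exponentially, and $\pi$, $\theta$ and $\arg\zeta_k-\Omega_kt$ converge exponentially. Each such solution is thus exponentially asymptotic to a rotating solution in $\mathcal N$. It has the form stated in (b), with $|w|^2=|h|^2=1/\eta$.

**Step 5: small initialization.** Since

$$
R_\delta R_\delta^T=\sigma^2(I+\delta^2\mathbf e\mathbf e^T),
$$

the top eigenspace of $L$ is spanned by

$$
\Xi_\delta=\Big(\mathbf e,\ \frac{J\mathbf e+\delta\chi}{\sqrt{1+\delta^2}}\Big).
$$

Let $\xi_\delta(t)$ be the corresponding width-one solution from Lemma A.1. As $\delta\to0$, it tends to the solution $\xi(t)$ of Step 1. We can therefore fix a large $t_1$, and then a small $\delta>0$, such that $\xi_\delta(t_1)\theta^T\in\mathcal U$ for every unit vector $\theta$. This completes the choice of the process.

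Suppose $\Xi_\delta^TU_0\ne0$, which excludes only a proper linear subspace. Then $\Pi U_0$ is a positive multiple of $\Xi_\delta\theta^T$ for some unit vector $\theta$. By uniqueness, $U_{\Pi U_0}$ is a time shift of $\xi_\delta(t)\theta^T$. Lemma A.1 now shows that the solution from $\alpha U_0$ enters $\mathcal U$ for all sufficiently small $\alpha$. This proves (b).

**Step 6: openness for $n=3$.** When $m=1$, the set $\mathcal M$ is a single periodic orbit. By Steps 3 and 4, its nontrivial Floquet multipliers for the width-one flow lie strictly inside the unit circle. The implicit function theorem, applied to a return map, continues it smoothly to a periodic orbit for all nearby $(P,R,\beta,\lambda)$. The continued orbit is balanced by (6).

The associated compact invariant manifold $\mathcal N$ also varies smoothly. The distance-halving estimate therefore persists on a fixed neighborhood, and solutions there converge exponentially to it with an asymptotic phase. The top singular value of the rewards remains simple, so Step 5 applies by the continuity in Lemma A.1. The strict inequalities in (a) and (b) persist as well. This proves (c). ∎

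### C.1 Proof of Corollary 4.3

Part (i) is immediate from Theorem 4.2(b).

For (ii), let

$$
B=\frac{\Sigma^{1/2}-\gamma^{1/2}I}{\|\Sigma^{1/2}-\gamma^{1/2}I\|_F}.
$$

Along the trajectory,

$$
\mathrm{NRC3}=2-2\,\frac{w^TBw}{|w|^2}+o(1)\ge2-2\|B\|_{\rm op}+o(1).
$$

Since $B$ is positive definite with Frobenius norm one and $n>1$, we have $\|B\|_{\rm op}<1$. For $\gamma=\lambda^2$, Theorem 4.2(a) gives $\|B\|_{\rm op}=n^{-1/2}+O(\tau)$.

For (iii), use $\|w(t)h(t)^T\|_F>1/\tau$ and $\|V_{\rm true}\|_F^2=\operatorname{tr}\Sigma_{\rm true}<2n$. ∎
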